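\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathscr{H}}
\newcommand{\uc}{\mathscr{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\alg}{\texttt{csosred}}
\DeclareMathOperator{\hht}{ht}

\title{Exact SOHS Decompositions of Positive Trigonometric\\ Univariate Polynomials by Degree Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a trigonometric univariate polynomial of degree $d$, positive on the unit circle, with Gaussian integer coefficients of bitsize at most $\tau$. Magron, Safey El Din, Schweighofer and Vu showed that an exact weighted sum of Hermitian squares decomposition of $f$ can be computed in $\Ot(d^6(d+\tau))$ bit operations, with coefficients of bitsize $\Ot(d^5(d+\tau))$.

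We give an elementary proof of this theorem, with the bounds $\Ot(d^6\tau)$ and $\Ot(d^3\tau)$ and with Gaussian rational coefficients only. It consists in applying $d$ times one identity, which lowers the degree by one and preserves positivity. It uses no spectral factorization, complex root isolation, root separation bound or semidefinite programming. The only numerical step, the approximation of a minimizer on the circle, is proved in full.
\end{abstract}

\section{Introduction}

Let $\uc=\{\zeta\in\C:|\zeta|=1\}$ be the unit circle. We write $\Hi[z]$ for the set of Laurent polynomials that are real on $\uc$. These are the trigonometric polynomials
\[
f=f_0+\sum_{k=1}^d\bigl(f_kz^{-k}+\bar f_kz^k\bigr),\qquad f_0\in\R,\quad f_1,\dots,f_d\in\C,
\]
and $d$ is the degree of $f$ if $f_d\ne0$. The subsets with coefficients in $\Z[i]$ and in $\Q[i]$ are $\Hi(\Z)[z]$ and $\Hi(\Q)[z]$. Minima and inequalities involving elements of $\Hi[z]$ always refer to $\uc$.

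For $s=\sum_k s_kz^k\in\C[z]$, put $s^\star=\sum_k\bar s_kz^{-k}$. We abbreviate the Hermitian square $ss^\star$ to $|s|^2$, which is its value on $\uc$. A weighted \emph{sum of Hermitian squares} (SOHS) is a sum of terms $w|s|^2$ with $w>0$. By the Riesz--Fej\'er theorem, every non-negative $f\in\Hi[z]$ is a single Hermitian square, but in general not one with coefficients in $\Q[i]$. Exact SOHS decompositions are certificates of positivity that can be checked without rounding errors. They are of use in filter design \cite{dumi,msv}.

\paragraph{Our contribution.}
The \emph{bitsize} $\hht(f)$ of a polynomial over $\Q[i]$ is the largest binary length of a numerator or denominator in the real and imaginary parts of its coefficients. The notation $\Ot$ omits polylogarithmic factors. We prove the following.

\begin{theorem}\label{thm:main}
Let $f\in\Hi(\Z)[z]$ be positive on $\uc$, of degree $d\ge1$ and bitsize at most $\tau$. On input $f$, the deterministic Algorithm \alg{} computes positive rational numbers $w_j$ and polynomials $s_j\in\Q[i][z]$ of degree at most $d$ such that
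\[
f=\sum_{j=0}^{2d}w_j\,s_js_j^\star .
\]
It uses $\Ot(d^6\tau)$ bit operations, and the $w_j$ and $s_j$ have bitsize $O(d^3(\tau+\log d))$.
\end{theorem}

This implies the main result of Magron, Safey El Din, Schweighofer and Vu \cite[Theorem 1]{msv}. That result asserts the existence of an algorithm with cost $\Ot(d^6(d+\tau))$ and output bitsize $\Ot(d^5(d+\tau))$, and it allows moduli of Gaussian numbers in the output. The larger bounds of \cite[Theorem 2]{msv} are met as well. Our algorithm differs from the three in \cite{msv}, and we make no claim about those procedures.

The idea is as follows. If $\zeta$ minimizes $g\in\Hi[z]$, then $g=g(\zeta)+|z-\zeta|^2G$, where $G\ge0$ has smaller degree. If $\zeta$ is only a good rational approximation of a minimizer, then a small term of degree one appears, and we only get $G\ge-1/2$. So we replace $G$ by $G+1$. Since $|z-\zeta|^2\le4$ on $\uc$, the constant $g(\zeta)$ can pay for this as soon as $g\ge5$. We rescale and repeat. The accuracy needed for $\zeta$ depends on the magnitude of the coefficients of $g$, and not on their denominators. Bitsizes therefore grow only additively from one step to the next.

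\paragraph{Related works.}
The proof of \cite[Theorem 1]{msv} follows the perturbation-compensation method of Chevillard, Harrison, Jolde\c{s} and Lauter \cite{chjl}, analyzed on the real line in \cite{univsos}. One subtracts a small $\varepsilon$ from $f$, approximates the Riesz--Fej\'er factor of $f-\varepsilon$ from its complex roots, and absorbs the remainder into $\varepsilon$. The analysis uses height bounds for zero-dimensional systems, Mahler's separation bound, Sylvester--Habicht sequences, an error analysis of Vieta's formulas, and the complex root solver of \cite{msw}.

The sharpest analysis of this method that we know is due to Bender, di Dio and Tsigaridas \cite{bdt}. For integer polynomials positive on $\R$ they obtain the cost $\Ot(d^3+d^2\tau)$, a better exponent than ours. Their proof also rests on separation bounds and on fast approximation of all complex roots. Other approaches round a solution of a semidefinite program \cite{pp} or use dual certificates \cite{dp}. The proof below needs none of these tools. Its external ingredients are the Sylvester resultant, Markov's inequality and fast integer arithmetic.

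Lowering the degree at a rational point near a minimizer is an idea of Schweighofer \cite{schw}, and this is the work closest to ours. His algorithm, for polynomials on $\R$, is called \texttt{univsos1} in \cite{univsos}, where the bounds proved for its cost and output size are exponential in $d$. What we add is the reduction step of Lemma~\ref{lm:step}. It exploits the boundedness of $|z-\zeta|^2$ to keep a fixed margin of positivity, and this makes the recursion polynomial.

The auxiliary lemmas use known techniques. Bounding a minimum through a resultant is standard; see, e.g., \cite{blr}. Locating real roots from those of the derivatives is the method of \cite{cl,cks}. Refining a root by a search on the exponent, then bisection, then Newton's iteration is the scheme of \cite{pt}. We include proofs so that no root solver has to be taken on trust.

\section{Auxiliary results}

The \emph{norm} $\|g\|$ of a Laurent polynomial is the sum of the moduli of its coefficients. It is submultiplicative and bounds $|g|$ on $\uc$. For $g\in\Hi[z]$ of degree at most $d$, put $\dot g=izg'(z)\in\Hi[z]$. Then $\dot g(e^{i\theta})=\frac{\mathrm d}{\mathrm d\theta}g(e^{i\theta})$ and $\|\dot g\|\le d\|g\|$.

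We use two textbook facts.
\begin{itemize}
\item \emph{Markov's inequality} \cite[Chapter 5]{be}. If $u\in\R[t]$ has degree at most $n$ and $J$ is an interval of length $\lambda$, then $\max_J|u'|\le(2n^2/\lambda)\max_J|u|$.
\item \emph{Fast arithmetic} \cite{bz}. Arithmetic operations, comparisons and integer square roots on numbers of bitsize $B$ cost $\Ot(B)$. Hence, by recursive splitting into two halves, an integer polynomial of degree $n$ and bitsize $\Ot(B)$ is evaluated exactly at a rational point of bitsize $O(B)$ at cost $\Ot(nB)$.
\end{itemize}

The first lemma tells us by how much to scale the input.

\begin{lemma}\label{lm:min}
If $f\in\Hi(\Z)[z]$ has degree $d\ge1$ and is positive on $\uc$, then $\min f\ge(2d\|f\|^2)^{-2d}$.
\end{lemma}

\begin{proof}
Let $R(t)\in\Z[i][t]$ be the resultant in $z$ of $z^d(f-t)$ and $z^d\dot f$. Both have degree $2d$ in $z$, and the second does not vanish at $0$. So the roots of $R$ are the finitely many values of $f$ at the zeros of $\dot f$. In particular $R\ne0$, and $R$ vanishes at $\mu=\min f>0$. Expanding the Sylvester determinant gives
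\[
\|R\|\le(\|f\|+1)^{2d}(d\|f\|)^{2d}\le(2d\|f\|^2)^{2d}.
\]
After dividing $R$ by a power of $t$, we have $|R(0)|\ge1$. Then either $\mu>1$, or $1\le|R(0)-R(\mu)|\le\mu\|R\|$.
\end{proof}

The next lemma approximates real roots. It does not separate them, and multiple roots are allowed.

\begin{lemma}\label{lm:roots}
Let $p\in\Z[t]$ be non-zero, with $\deg p\le n\le B$ and $\|p\|\le2^B$, where $n,B$ are positive integers. Put $h=2^{-B}$. In $\Ot(n^4B)$ bit operations, one can compute a set $X$ of $O(n^2)$ points of the grid $h\Z\cap[-1,1]$ such that every root of $p$ in $[-1,1]$ is within $h$ of $X$.
\end{lemma}

\begin{proof}
Start with $X=\{-1,1\}$. Call \emph{gap} an open interval of length greater than $h$ between consecutive points of $X$. We treat the non-zero derivatives $q$ of $p$ from the highest one, a constant, down to $q=p$. Each time we enlarge $X$ so that $q$ has no root in a gap. At the end, $X$ has the required property.

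When we reach a non-constant $q$, the function $|q'|$ is positive and monotone on each gap $(a,b)$, because $q'$ has no root there and $q''$ has none or is zero. So $q$ has at most one root $\rho$ in the gap, and it has one exactly when $q(a)q(b)<0$. We show below how to find a grid point $x$ with $|x-\rho|\le h$ using $O(\log B)$ evaluations of $q$ and $q'$. We then add to $X$ those of $x-h,x,x+h$ that lie in $[a,b]$. Each $q$ adds at most $3n$ points, so $X$ has $O(n^2)$ points. In all there are $O(n^3+n^2\log B)$ evaluations, each of cost $\Ot(nB)$.

\emph{Binary search.} One evaluation of $q$ compares a point of $[a,b]$ with $\rho$. After testing the midpoint, we may assume by symmetry that $r:=\rho-a\le b-\rho$. If $r\le h$, take $x=a$. Otherwise, a binary search on $e\in\{0,\dots,B\}$ finds $e$ with $2^eh<r\le2^{e+1}h$. This encloses $\rho$ in an interval of length $2^eh<r$. Bisect it $\lceil\log_2(32n^2)\rceil$ times, and stop with an endpoint as the answer if its length reaches $h$. If we have not stopped, then, with $w:=r/(16n^2)$, we have $h\le w/2$ and a grid point $x_0$ with $|x_0-\rho|\le w/2$.

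\emph{Newton's iteration.} Let $x\in I:=[\rho-w,\rho+w]$. The intervals $[x-r/2,x]$ and $[x,x+r/2]$ lie in the gap, and on one of them $|q'|\le|q'(x)|$. By Markov's inequality, $|q''(x)/q'(x)|\le4n^2/r=1/(4w)$. Integrating, we get
\[
\bigl|q'(y)/q'(x)-1\bigr|\le \exp\bigl(|x-y|/(4w)\bigr)-1\le|x-y|/(2w)\qquad(x,y\in I).
\]
Let $x_{k+1}$ be a grid point nearest to $x_k-q(x_k)/q'(x_k)$. We have $q(x_k)=q'(y)(x_k-\rho)$ for some $y$ between $x_k$ and $\rho$. So, for $x_k\in I$,
\[
|x_{k+1}-\rho|\le\frac{|x_k-\rho|^2}{2w}+\frac h2\le\max\Bigl(\frac{|x_k-\rho|^2}{w},\,h\Bigr).
\]
By induction $|x_k-\rho|\le\max(2^{-2^k}w,h)$. Since $w\le1$, we can take $x=x_k$ with $k=\lceil\log_2B\rceil$.
\end{proof}

We say that $\zeta\in\uc$ is an \emph{$\eta$-minimizer} of $g\in\Hi[z]$ if
\[
\Phi_g(\zeta):=g(\zeta)+|\dot g(\zeta)|\le\min g+\eta .
\]
Such points can be computed by rounding $g$ and trying its approximate critical points.

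\begin{lemma}\label{lm:argmin}
Let $g\in\Hi(\Q)[z]$ have degree at most $d$ and norm at most $2^L$, where $L\ge d\ge1$ are integers. A $2^{-L}$-minimizer $\zeta\in\Q[i]$ of $g$, of bitsize $O(L)$, can be computed in $\Ot(d^4L+d\hht(g))$ bit operations.
\end{lemma}

\begin{proof}
Let $\delta=2^{-4L-4}$. Round the real and imaginary parts of the coefficients of $g$ towards zero, to multiples of $\delta$, at cost $\Ot(d(L+\hht(g)))$. The result $u=\sum_{|k|\le d}u_kz^k\in\Hi[z]$ satisfies $\|u\|\le2^L$ and $\|g-u\|\le5d\delta$. Hence $|\Phi_g-\Phi_u|\le10d^2\delta$ on $\uc$.

The map $\gamma(t)=(1+it)^2/(1-it)^2=e^{4i\arctan t}$ sends $[-1,1]$ onto $\uc$. The polynomial
\[
p(t)=\delta^{-1}(1+t^2)^{2d}\,\dot u(\gamma(t))=\delta^{-1}\sum_{|k|\le d}iku_k(1+it)^{2d+2k}(1-it)^{2d-2k}
\]
has coefficients in $\Z[i]$ and is real on $\R$, so it lies in $\Z[t]$. Its degree is at most $4d$ and its norm is at most $2^{10L+4}$. Apply Lemma~\ref{lm:roots} with $n=4d$ and $B=10L+4$ to get a set $X$. (If $p=0$, then $u$ is constant and we take $X=\{0\}$.) Return a point $\zeta\in\gamma(X)$ at which $\Phi_u$ is least. Expanding $p$ and evaluating $\Phi_u$ at these $O(d^2)$ points takes $O(d^3)$ operations on numbers of bitsize $O(dL)$, which is within the stated cost.

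At a minimizer of $u$ we have $\dot u=0$ and $\Phi_u=\min u$. Some point of $\gamma(X)$ is within angle $4\delta$ of such a minimizer, and $\Phi_u$ is $(2d^22^L)$-Lipschitz in the angle. Therefore
\[
\Phi_g(\zeta)\le\min u+8d^22^L\delta+10d^2\delta\le\min g+(8\cdot2^L+15)d^2\delta\le\min g+2^{-L}.\qedhere
\]
\end{proof}

\section{Algorithm based on degree reduction}

\subsection{Description}

Let $g\in\Hi[z]$ have degree at most $n$, with $n\ge1$, and let $\zeta\in\uc$. Put
\[
a=g(\zeta),\qquad b=\dot g(\zeta),\qquad\sigma=(\bar\zeta z-\zeta z^{-1})/(2i),
\]
so that $\sigma(\zeta e^{i\theta})=\sin\theta$. The polynomial $z^n(g-a-b\sigma)$ has degree at most $2n$ and is divisible by $(z-\zeta)^2$. Since $|z-\zeta|^2=-\bar\zeta z^{-1}(z-\zeta)^2$, two exact divisions by $z-\zeta$ yield $G\in\Hi[z]$, of degree at most $n-1$, with
\begin{equation}\label{eq:div}
g=a+b\sigma+|z-\zeta|^2G.
\end{equation}
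We define
\begin{equation}\label{eq:def}
c=a-4-\frac{b^2}4,\qquad\ell=\zeta+\Bigl(1-\frac{ib}2\Bigr)z,\qquad g^+=10(G+1).
\end{equation}
At $z=\zeta e^{i\theta}$ we have $|\ell|^2=2+b^2/4+2\cos\theta+b\sin\theta$ and $|z-\zeta|^2=2-2\cos\theta$. So \eqref{eq:div} becomes the identity
\begin{equation}\label{eq:step}
g=c+|\ell|^2+\tfrac1{10}\,|z-\zeta|^2\,g^+ .
\end{equation}
Algorithm \alg{} scales $f$ and applies this identity $d$ times. Its parameters are fixed in advance:
\begin{equation}\label{eq:par}
A=(2d+1)2^{\tau+1},\quad N=5(2dA^2)^{2d},\quad M=(122d^2)^dNA,\quad L=\lceil2\log_2(200d^3M)\rceil.
\end{equation}
Note that $\|f\|\le A$, $M\le2^L$ and $d\le L=O(d(\tau+\log d))$. The output is the decomposition
\begin{equation}\label{eq:out}
f=\sum_{j=0}^{d}\frac{c_j}{10^jN}\,|P_j|^2+\sum_{j=0}^{d-1}\frac1{10^jN}\,|P_j\ell_j|^2,\qquad P_j=\prod_{k<j}(z-\zeta_k).
\end{equation}

\begin{algorithm}[ht]
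\caption{\alg}
\begin{algorithmic}[1]
\Require $f\in\Hi(\Z)[z]$ positive on $\uc$, of degree $d\ge1$ and bitsize at most $\tau$
\Ensure the weights and polynomials of \eqref{eq:out}
\State compute $N$ and $L$ by \eqref{eq:par}; \ $g_0\gets Nf$; \ $P_0\gets1$
\For{$j=0,\dots,d-1$}
\State $\zeta_j\gets$ a $2^{-L}$-minimizer of $g_j$, computed by Lemma~\ref{lm:argmin}\label{line:min}
\State $(c_j,\ell_j,g_{j+1})\gets(c,\ell,g^+)$ of \eqref{eq:def}, for $g=g_j$ and $\zeta=\zeta_j$
\State $P_{j+1}\gets(z-\zeta_j)P_j$
\EndFor
\State $c_d\gets g_d$
\State \Return the $2d+1$ terms of \eqref{eq:out}
\end{algorithmic}
\end{algorithm}

\begin{example}
Take $f=5+(1+i)z^{-1}+(1-i)z$, the example of \cite{msv}. Much coarser parameters than \eqref{eq:par} suffice here. With $g=3f$ and $\zeta=-(3+4i)/5$, we find $a=33/5$, $b=6/5$ and $G=21/5$. Then \eqref{eq:step} reads
\[
3f=\frac{56}{25}+\Bigl|\frac{5-3i}{5}\,z-\frac{3+4i}5\Bigr|^2+\frac{26}5\Bigl|z+\frac{3+4i}5\Bigr|^2 .
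\]
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}

The heart of the proof is that the inequality $g\ge5$ passes from $g$ to $g^+$.

\begin{lemma}\label{lm:step}
Let $g\in\Hi[z]$ have degree at most $d$, where $d\ge1$, with $g\ge5$ and $\|g\|\le M$. Let $\zeta$ be an $\eta$-minimizer of $g$, with $\eta\le(200d^3M)^{-2}$. Then
\[
c>0,\qquad\|g^+\|\le122d^2\|g\|,\qquad g^+\ge5 .
\]
\end{lemma}

\begin{proof}
We have $a\ge5$ and $|b|\le\eta\le1$, so $c>0$. Also $\|g-a-b\sigma\|\le3\|g\|$. In the exact quotient of a polynomial of degree at most $2d$ by $z-\zeta$, there are at most $2d$ coefficients, each bounded by the norm of the dividend. Hence $\|G\|\le12d^2\|g\|$, which gives the bound on $\|g^+\|$. It also shows that $|\dot G|\le K:=12d^3M$ on $\uc$.

It remains to show that $G\ge-1/2$. By \eqref{eq:div}, on $\uc$ we have
\begin{equation}\label{eq:eta}
|z-\zeta|^2G\ge\min g-a-|b|\ge-\eta .
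\end{equation}
Suppose that $G(z_0)<-1/2$ for some $z_0\in\uc$, and put $\theta=1/(4K)$. Then $G<-1/4$ at both points $z_0e^{\pm i\theta}$. These points are $2\sin\theta\ge\theta$ apart, so one of them is at distance at least $1/(8K)$ from $\zeta$. At that point $|z-\zeta|^2G<-(16K)^{-2}=-(192d^3M)^{-2}<-\eta$, which contradicts \eqref{eq:eta}.
\end{proof}

\begin{proof}[Correctness of Algorithm \alg]
We claim that $g_j\in\Hi(\Q)[z]$ satisfies
\[
\deg g_j\le d-j,\qquad g_j\ge5,\qquad\|g_j\|\le(122d^2)^jNA\le M\qquad(0\le j\le d).
\]
For $j=0$ this follows from Lemma~\ref{lm:min}. If it holds for some $j<d$, then Lemma~\ref{lm:argmin} applies to $g_j$. Lemma~\ref{lm:step} then gives the claim for $j+1$, together with $c_j>0$. In particular, $c_d=g_d$ is a rational constant, at least $5$. By \eqref{eq:step},
\[
10^{-j}|P_j|^2g_j-10^{-j-1}|P_{j+1}|^2g_{j+1}=10^{-j}\bigl(c_j|P_j|^2+|P_j\ell_j|^2\bigr).
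\]
Summing over $0\le j<d$ gives \eqref{eq:out}. Its weights are positive rational numbers, and its polynomials lie in $\Q[i][z]$ and have degree at most $d$.
\end{proof}

\begin{proof}[Bit complexity estimate for \alg]
Let $D_j$ be a positive integer of bitsize $O(L)$ with $D_j\zeta_j\in\Z[i]$. Since $\zeta_j^{-1}=\bar\zeta_j$, also $D_j\zeta_j^{-1}\in\Z[i]$. At step $j$, the numbers $a$, $b$ and the coefficients of $2G$ are $\Z[i]$-linear combinations of coefficients of $g_j$ multiplied by powers $\zeta_j^k$ with $|k|\le3d$. By induction, $(D_0\cdots D_j)^{3d}$ is a common denominator of $a$, $b$ and $g_{j+1}$. It has bitsize $O(d^2L)$. All these numbers have modulus at most $M\le2^L$, so they have bitsize $O(d^2L)$. The same bound follows for $c_j$, $\ell_j$, $P_j$ and $P_j\ell_j$. Thus the output has bitsize $O(d^2L)=O(d^3(\tau+\log d))$.

By Lemma~\ref{lm:argmin}, each execution of Line~\ref{line:min} costs $\Ot(d^4L)$. The rest of a step, including the expansion of $P_j\ell_j$, takes $O(d)$ operations on numbers of bitsize $O(d^2L)$. The $d$ steps therefore cost $\Ot(d^5L)=\Ot(d^6\tau)$ bit operations, which also covers the computation of the parameters.
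\end{proof}

\begin{remark}
The weights can be removed within the same bounds, at the price of more terms. Write a weight as $m/v^2$ with positive integers $m,v$ of bitsize $O(d^2L)$. Since $m-\lfloor\sqrt m\rfloor^2\le2\sqrt m$, subtracting the largest square repeatedly writes $m$ as a sum of $O(\log(dL))$ integer squares. So $f$ is an unweighted sum of $O(d\log(2d\tau))$ Hermitian squares over $\Q[i]$.
\end{remark}

\section{Conclusion and discussion}

For a trigonometric polynomial with Gaussian integer coefficients that is positive on the unit circle, an exact SOHS decomposition is obtained by iterating the identity \eqref{eq:step}. Approximation enters only in the choice of the points $\zeta_j$, so no remainder has to be compensated at the end.

We aimed at a short proof and did not optimize the exponent of $d$. The cost is dominated by Lemma~\ref{lm:roots}, which may be replaced by any faster real root solver. The algorithm has not been implemented. Its output has $2d+1$ terms, against $d+2$ for the first algorithm of \cite{msv}, whose terms involve irrational moduli. As in \cite{msv}, polynomials that vanish on the circle are not covered, since the initial scaling to $g_0\ge5$ requires strict positivity.

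\end{document}
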